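# Learning Switching Dynamics by Discretising Adaptively: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for prediction with expert advice are hidden Markov models whose transitions depend on $d$ unknown probabilities. These can be learned with regret $\frac d2\ln T+O(1)$ by discretising each of them into $O(\sqrt T)$ bins, which takes $O(T^{1+d/2})$ time.

This paper gives a fully online algorithm with the same regret that runs in $O(T^{\max\{1,d/3\}+\varepsilon})$ time, for every fixed finite model and every $\varepsilon>0$. No mixing condition is needed, and nothing is assumed about the experts or the data. Thus three parameters can be learned in almost linear time, and each further one costs a factor $T^{1/3}$. The exponent is optimal, even for polylogarithmic regret, if some shallow pseudorandom generator is as secure as exhaustive search allows. The algorithm is necessarily non-Bayesian: under the strong exponential time hypothesis, computing the Bayesian prediction requires exponent $d/2$.

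## 1 Introduction

Outcomes $x_1,x_2,\ldots$ from a countable set are revealed one at a time. Before round $t$, each of $n$ experts announces a distribution $P_i(X_t\mid x^{t-1})$. We combine these into our own distribution $\mathbb P(X_t\mid x^{t-1})$ and incur loss $-\ln\mathbb P(x_t\mid x^{t-1})$. Our *regret* with respect to another strategy $\mathbb F$ is $\ln(\mathbb F(x^T)/\mathbb P(x^T))$, and we want to bound it for all experts and all data [Cesa-Bianchi and Lugosi, 2006].

When the best expert changes over time, it is natural to let $\mathbb F$ follow a hidden Markov chain on the experts. `Fixed-Share` [Herbster and Warmuth, 1998] is the best known example, and Koolen and de Rooij [2013] describe many more. The chain has parameters, such as the switching rate, and a wrong value can cost regret linear in $T$. The statistical price of learning $d$ parameters is known to be $\frac d2\ln T+O(1)$ nats. We ask for the computational price. There are three earlier approaches.

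**Bayes with Counts** A Bayesian mixture over the parameters can be computed exactly by adding transition counts to the hidden state. For the switching rate this takes $O(T^2)$ time [Volf and Willems, 1998]. Han et al. [2024] use a similar dynamic programme for general hidden Markov sources, with running time $T^{O(d)}$.

**Bayes with a Fixed Grid** Monteleoni and Jaakkola [2003] show that $O(\sqrt T)$ switching rates suffice when $T$ is known. With $d$ parameters, a product of such grids gives running time $O(T^{1+d/2})$.

**Bayes with a Refined Grid** De Rooij and Van Erven [2009] refine the grid online, so that $T$ may be unknown, at a small cost in time and regret. They observe that their analysis lifts to any expert algorithm that repeatedly makes a binary choice with a fixed probability. We take this observation as the definition of our model class.

**Refine-Locally** We also refine online, but the data determine the shape of the bins. The resulting algorithm, `Refine-Locally`, has regret $\frac d2\ln T+O(1)$ and total running time $O(T^{\max\{1,d/3\}+\varepsilon})$.

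The exponent arises as follows. Shrinking a bin by a factor $K$ ordinarily allows $K^2$ consecutive transition matrices to be treated as one, which leads to the $\sqrt T$ grid. We show that on average $K^3$ can be merged, unless the rank of their product drops. The rank can drop only $n$ times.

We also prove a matching conditional lower bound. Earlier hardness results for hidden Markov models [Mossel and Roch, 2005, Sharan et al., 2018, Han et al., 2024] let the model or the alphabet grow. Ours holds for a single fixed model, which we make compute with the binary digits of its own parameters without disclosing them. An exponent $1/3$ also appears in the coin problem for narrow branching programs [Braverman et al., 2021]. That problem involves one coin and no observations, and we do not use its analysis.

**Outline** Section 2 defines the models and the prediction rule, and states the main results. Section 3 shows how to compute the predictions. The longer proofs are in the appendix.

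## 2 Expert HMMs with Unknown Coins

For $\theta\in[0,1]^d$, let $P_\theta$ be the distribution of $d$ independent coins with biases $\theta_1,\ldots,\theta_d$.

**Definition 1** (Coin HMM). A *coin HMM* consists of known stochastic $n\times n$ matrices $A_y$, one for each $y\in\{0,1\}^d$. The strategy $\mathbb F_\theta$ is the hidden Markov model (HMM) with uniform initial distribution and transition matrix $A(\theta)=\sum_yP_\theta(y)A_y$, in which state $i$ predicts as expert $i$.

**Fixed-Share** Take $d=1$. Let $A_0$ be the identity, and let $A_1$ move to a uniformly chosen other expert.

**Unknown Transition Matrix** Any distribution on $n$ experts can be sampled by tossing $n-1$ coins until the first head. So the class of all Markov chains on the experts is a coin HMM with $d=n(n-1)$.

**Hidden Markov Sources** For sources with $s$ states and $c$ symbols, take one expert for each pair of a state and a symbol, who predicts that symbol with certainty. Then $d=s(s+c-2)$. Allowing any initial distribution adds at most $\ln n$ to the regret.

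### 2.1 The Floored Mixture

Let $w(\theta)=\prod_l\pi^{-1}(\theta_l(1-\theta_l))^{-1/2}$ be Jeffreys' prior. We modify the Bayesian mixture by giving a little fresh weight to every parameter and every expert in each round, in the spirit of Bousquet and Warmuth [2002]. This weight is supplied by an extra state $0$.

For $1\le i,j\le n$ define
$$M_t(\theta)_{ij}=\frac{P_i(x_t\mid x^{t-1})}{\mathbb P(x_t\mid x^{t-1})}A(\theta)_{ij},\qquad M_t(\theta)_{0j}=\frac1{(t+1)^2},$$
and let $M_t(\theta)_{00}=1$ and $M_t(\theta)_{i0}=0$. Write $M_{s,t}=M_{s+1}\cdots M_t$, and put
$$f_t(\theta)=(1,\ldots,1)M_{0,t}(\theta),\qquad U_t(i)=\int f_t(\theta)_i\,w(\theta)\,d\theta .$$

**Definition 2** (Floored Mixture). $\mathbb P$ is a *floored mixture* if it predicts $X_{t+1}$ by mixing the experts with weights proportional to numbers $\hat U_t(i)$ that satisfy $|\ln\hat U_t(i)-\ln U_t(i)|\le(t+1)^{-2}$ for $1\le i\le n$.

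We disregard outcomes to which all experts assign probability zero.

**Lemma 1** (Floor Lemma). *A floored mixture has regret at most $\frac d2\ln T+d\ln2+4$ with respect to every $\mathbb F_\theta$. Moreover, for all $s\le t\le T$ and all $\theta$, the entries of $M_{s,t}(\theta)$ are at most $45n(T+1)^2(2\sqrt T)^d$.*

*Proof.* Let $U_t=\sum_{i\ge1}U_t(i)$. Then $U_0=n$, and Definition 2 gives $U_t\le e^{2/t^2}U_{t-1}+n(t+1)^{-2}$. Hence $U_t\le ne^{\pi^2/3}\pi^2/6\le45n$.

For any $t\ge1$ rounds of coin tosses $y^t$, the bound of Willems et al. [1995], applied to each coin, gives
$$P_\theta(y^t)\le(2\sqrt t)^d\int P_{\theta'}(y^t)w(\theta')\,d\theta'.\tag1$$
Each $f_t(\theta)_i$ is a nonnegative combination of such probabilities, so the inequality carries over to it, as in the Lifting Lemma of De Rooij and Van Erven [2009]. Therefore
$$n\,\frac{\mathbb F_\theta(x^t)}{\mathbb P(x^t)}\le\sum_{i\ge1}f_t(\theta)_i\le45n(2\sqrt t)^d .$$
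The second claim follows because $f_t=f_sM_{s,t}$ and all entries of $f_s$ are at least $(s+1)^{-2}$. ☐

The floor is there to obtain the second claim, which fails for the Bayesian mixture.

### 2.2 Bounds on Regret and Running Time

**Theorem 1** (Cube-Root Algorithm). *For every coin HMM and every $\varepsilon>0$, there is a deterministic online algorithm such that for all $T$, all experts, all $x^T$ and all $\theta\in[0,1]^d$,*
$$\ln\frac{\mathbb F_\theta(x^T)}{\mathbb P(x^T)}\le\frac d2\ln T+d\ln2+4 .$$
*It computes its expert weights for the first $T$ rounds in total time $O(T^{\max\{1,d/3\}+\varepsilon})$.*

The constant in the running time depends on the model and on $\varepsilon$. The regret is optimal up to a constant whenever the hidden state records the coins. For then the experts can reveal the coins, and each coin costs $\frac12\ln T-O(1)$ [Cesa-Bianchi and Lugosi, 2006, Thm 9.2].

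Call a family of maps $G_\kappa$ from $\kappa$-bit seeds to longer strings a *shallow generator* if it is computed by circuits of fan-in two and depth $o(\kappa)$ that can be constructed in time $2^{o(\kappa)}$.

**Theorem 2** (Optimality of the Exponent). *For every $d$ there is a coin HMM with the following property. Let $a\ge1$, and let $b\ge1$ be an integer. If some algorithm has regret $O(\ln^bT)$ with respect to all $\mathbb F_\theta$ and running time $O(T^a)$, then every shallow generator with $\kappa^{b+1}$ output bits can be distinguished from uniform, with advantage $1/2$ for large $\kappa$, in randomised time $2^{(3a/d+o(1))\kappa}$.*

So $a\ge d/3$, provided that one such generator resists attacks in time $2^{(1-c)\kappa}$ for every $c>0$. This is a strong assumption, of the kind commonly made for symmetric ciphers. Security $2^{\Omega(\kappa)}$ already gives $a=\Omega(d)$.

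The *strong exponential time hypothesis* (SETH) [Impagliazzo and Paturi, 2001] implies that satisfiability of polynomial-size CNF formulas in $\kappa$ variables cannot be decided in time $2^{(1-c)\kappa}$ for any fixed $c>0$.

**Theorem 3** (Bayes is Slower). *Assume SETH and let $1\le a<d/2$. For the model of Theorem 2, no algorithm computes the prediction of the mixture $\int\mathbb F_\theta\,w(\theta)\,d\theta$ in round $T$, to within total variation $1/3$, in time $O(T^a)$.*

## 3 Adaptive Discretisation

By Lemma 1, to prove Theorem 1 it suffices to approximate $\int M_{0,t}\,w\,d\theta$ in every round. We first do so up to a known, sufficiently large horizon $T$.

**Preliminaries** Fix $0<\varepsilon\le1/3$ and set
$$K=\lceil T^\varepsilon\rceil,\quad\delta=e^{-\ln^2T},\quad D=\lceil\ln^9T\rceil,\quad m=\Big\lfloor\frac{K^2}{D^4\ln^6T}\Big\rfloor .$$
A quantity is *negligible* if it is at most $T^{O(1)}\delta$ in absolute value. The symbol $\Lambda$ stands for a bound of the form $(\ln T)^{O(1)}$, which may change between occurrences. Implied constants may depend on the model and on $\varepsilon$, except that the exponent in $K^{O(1)}$ depends only on $n$ and $d$.

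We write $W+\delta$ for the matrix $W$ with $\delta$ added to every entry, and $\partial_z$ for the derivative along a vector $z$. The *oscillation* of a function is its maximum minus its minimum. The *degree* of a polynomial is its largest degree in any one variable.

We use two classical facts about polynomials of degree $\Delta$ on $[-1,1]^d$ [Rivlin, 1990]. Markov's inequality says that a partial derivative multiplies the maximum absolute value by at most $\Delta^2$. Interpolation on the product Chebyshev grid has operator norm $O(\ln^d\Delta)$ in the maximum norm.

Lemma 1 implies that errors do not build up. Suppose that each factor of a product $M_{t_0,t_1}M_{t_1,t_2}\cdots$ is perturbed negligibly. On expanding the product, the terms with $j\ge1$ perturbations total at most $(T^{O(1)}\delta)^j$. So the product changes negligibly.

### 3.1 Cells, Blocks and Windows

**Definition 3** (Cells and Blocks). A *cell* has a *frame*, which is a parallelepiped in $(0,1)^d$. We identify the frame with $[-1,1]^d$ by affine coordinates and call $[-\frac12,\frac12]^d$ the *core*. The *domain* of the cell is a convex polytope inside the core.

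A *block* covering rounds $s+1,\ldots,t$ is a matrix function on the frame, with an integer *label* $r\le n+1$, such that:

1. each entry is $e^g$ for a polynomial $g$ of degree at most $D$ and oscillation at most $1$;
2. it differs negligibly from $M_{s,t}$;
3. its minors of order $r+1$ are negligible.

The *cost* of a block is $K^{3r}$.

Each cell receives a stream of blocks that cover consecutive intervals, starting from round $1$. We will ensure that the blocks received by a cell at depth $k$ have total cost at most
$$\Psi_k=TK^{3(n+1)-3k}.\tag2$$

The cell splits its stream into *windows* of $m$ blocks. We use $W$ both for a window and for the product of its blocks, and $\omega(W)$ for the total cost of those blocks. The cell also splits its core into $K^d$ cubes $Q$ of side $1/K$. Let $Q^*$ be the concentric cube of side $2/K$.

**Lemma 2** (Window Lemma). *Let $W$ be a product of at most $m$ consecutive blocks. On each $Q^*$:*

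- *(a) $\|\nabla\ln(W_{ij}+\delta)\|_\infty\le4K/\ln T$;*
- *(b) $W_{ij}$ is within $\delta^3$ of a polynomial of degree $O(\ln^2T)$, and $\ln(W_{ij}+\delta)$ is within $O(\delta^2)$ of a polynomial of degree $O(\ln^4T)$.*

We give each window a label on each cube $Q$. Let $r$ be the smallest label among its blocks.

- If the labels of the blocks are not all equal, the window gets label $r$.
- If they are all equal, and all minors of $W$ of order $r$ are at most $\delta$ in absolute value on the degree-$D$ Chebyshev grid of $Q^*$, it gets label $r-1$.
- Otherwise it gets label $r$ and is called *persistent on $Q$*.

In each case the minors of order one above the label are negligible on $Q^*$. This follows from the Cauchy–Binet formula or, in the second case, from Lemma 2(b) and interpolation. Labels are at least $1$, because $W_{00}$ is close to $1$.

Let $c(W,Q)$ be $K^3$ raised to this label. Then
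$$c(W,Q)\le\begin{cases}\omega(W)/m&\text{if $W$ is persistent on $Q$,}\\ \omega(W)/K^3&\text{otherwise.}\end{cases}\tag3$$

### 3.2 Persistent Windows

For persistent windows, (3) falls short of the rate in (2) by a factor of about $K$. We recover this factor by showing that they vary slowly in most places and directions. Define
$$N_{W,Q}(z)=\|z\|_\infty+\max_{i,j,\theta}|\partial_z\ln(W_{ij}+\delta)(\theta)|,$$
where $\theta$ ranges over a grid of mesh $K^{-5}$ in $Q^*$. By Markov's inequality, the second derivatives of $\ln(W_{ij}+\delta)$ are $O(m^2D^4)=o(K^4)$. So $N_{W,Q}(z)$ bounds the derivative along $z$ everywhere on $Q^*$. By Lemma 2(a), $N_{W,Q}(z)=o(K)\|z\|_\infty$.

The next lemma is the main step. Its proof separates the states into streams that rarely mix. This is a quantitative relative of the decomposition of nonhomogeneous Markov chains into *jets* [Blackwell, 1945, Sonin, 2008].

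**Lemma 3** (Persistence Lemma). *For every window $W$ there is a set $\mathcal C(W)$ of at most $\Lambda$ polynomials, of degree at most $\Lambda$, with the following property. If $W$ is persistent on $Q$ and $\theta\in Q$, then $|\chi(\theta)|\le1$ for all $\chi\in\mathcal C(W)$, and for all $z$*
$$N_{W,Q}(z)\le\Lambda\sum_{\chi\in\mathcal C(W)}|\partial_z\chi(\theta)|.$$

Note that $\mathcal C(W)$ does not depend on $Q$. It is used only in the analysis.

We combine the windows completed so far into one norm per cube:
$$N_Q(z)=K\|z\|_\infty+\frac1{\Psi_{k+1}}\sum_Wc(W,Q)\,N_{W,Q}(z).\tag4$$
This norm increases with time, and lies between $K\|z\|_\infty$ and $2K^4\|z\|_\infty$. Its unit ball gives the shape of the bins into which $Q$ is refined.

**Lemma 4** (Counting Lemma). *At all times,*
$$\sum_Q\frac{\operatorname{vol}Q}{\operatorname{vol}\{N_Q\le1\}}\le\Lambda K^d .$$

### 3.3 The Online Algorithm

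**Roots** Tile $[\delta^2,1-\delta^2]^d$ with $\Lambda$ boxes, which shrink geometrically towards the boundary. Choose them so that on each doubled box every $\ln\theta_l$ and $\ln(1-\theta_l)$ has oscillation at most $1/(2d)$. These boxes are the cores and domains at depth $0$. By Lemma 1, the rest of the parameter space contributes negligibly.

In round $t$ each root receives $M_t+\delta$, with label $n+1$. Here and below, a matrix is turned into a block by replacing the logarithm of each entry with its degree-$D$ Chebyshev interpolant.

**Children** A cell with $\Psi_k<1$ is a leaf. Any other cell does the following for each cube $Q$. Among the vectors $z\in K^{-5}\mathbb Z^d$ with $N_Q(z)\le1/(8d)$, it chooses $z_1,\ldots,z_d$ with the largest absolute determinant. It tiles space with translates of the parallelepiped with edges $z_l/2$.

Each tile that meets $Q$ is the core of a child. The child's domain is the intersection of the tile, $Q$ and the parent's domain. Its frame has edges $z_l$, and lies in $Q^*$ because $\sum_l\|z_l\|_\infty\le1/(8K)$.

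**Passing Blocks Down** Give each window the *size* $\sum_lN_{W,Q}(z_l)$, which is $o(1)$. Collect consecutive windows into a *group* until their total size reaches $1/4$. Then send the product of their matrices $W+\delta$ to every child of $Q$, as one block. Its label is the smallest label in the group.

**Refinement** Whenever a window is completed, first update $N_Q$. If now $N_Q(z_l)>1/(4d)$ for some $l$, discard the children of $Q$ with their descendants. Choose new children and replay the stored windows to them.

**Lemma 5** (Refinement Lemma). *All blocks satisfy Definition 3, and the bound (2) holds at every depth. Each cell has at most $\Lambda K^d$ children over its lifetime.*

**Passing Integrals Up** As in the fast multipole method [Greengard and Rokhlin, 1987], cells report moments to their parents. Suppose the blocks of a depth-$k$ cell cover rounds $1,\ldots,s$. The cell maintains, up to negligible error,
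$$\int_{\text{domain}}M_{0,s}\,p\,w\,d\theta$$
for every product Chebyshev polynomial $p$ of degree at most $kD^2$.

A leaf receives no blocks, so $s=0$. On its frame, $w$ is within relative error $\delta$ of a polynomial of degree $\Lambda$. The leaf therefore only has to integrate polynomials over a polytope with $O(1)$ facets, once.

Any other cell recomputes its moments whenever it receives a block. Suppose a child has been brought up to round $s'\le s$. Up to negligible error, $M_{s',s}$ is the product of the unfinished group and the unfinished window. By Lemma 2 and the proof of Lemma 5, this is negligibly far from a polynomial matrix $R$ of degree $D^2$ on the child's frame. We find $R$ by interpolation, keeping the running product of the group at the interpolation points. The child's moments then give $\int M_{0,s'}Rp\,w\,d\theta$ over its domain, and we sum over the children.

*Proof of Theorem 1.* The leaves lie at a depth $k^*=O(1)$ with $K^{3k^*}\le TK^{O(1)}$. Each level multiplies errors by $T^{O(1)}$, so the roots provide every $U_t(i)$ with negligible error. Since $U_t(i)\ge(t+1)^{-2}$, we obtain a floored mixture, and Lemma 1 gives the regret bound.

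Processing one block within one cell takes $K^{O(1)}$ time, including its share of the replays. Indeed, there are $K^{O(1)}$ children and grid points, a window has at most $K^2$ blocks, and $N_Q$ is maintained on $K^{O(1)}$ lattice vectors. Every step tolerates negligible errors, so numbers of $\Lambda$ bits suffice. By Lemma 5 the total time is at most
$$\sum_{k\le k^*}\Lambda(\Lambda K^d)^k(\Psi_k+1)K^{O(1)}\le K^{O(1)}\,T\max_{k\le k^*}K^{(d-3)k}\le K^{O(1)}T^{\max\{1,d/3\}} .$$
Now rescale $\varepsilon$.

If $T$ is unknown, start with a large constant horizon. Whenever it is exceeded, double it and rebuild the cells from the stored matrices $M_t$. This multiplies the time by a constant. It does not affect the regret, since Definition 2 does not involve the horizon. ☐

## 4 Conclusion

Any fixed expert HMM with $d$ unknown probabilities can be learned online with regret $\frac d2\ln T+O(1)$ in time $O(T^{\max\{1,d/3\}+\varepsilon})$. Under the cryptographic assumption of Section 2.2, this exponent is the best possible for the class. For $d\ge3$ it is smaller than the exponent of any implementation of the Bayesian mixture, assuming SETH. As a special case, hidden Markov sources can be coded universally in this time, with no restriction on their parameters.

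**Future Research** Our constants are far too large for practical use. They also grow rapidly with $n$, whereas the grid methods for `Fixed-Share` are linear in $n$. It would be valuable to know whether a polynomial dependence is possible. Furthermore, Theorem 2 relies on adversarial experts, so ordinary hidden Markov sources may admit a smaller exponent.

## References

D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 38, 1989.

D. Blackwell. Finite non-homogeneous chains. *Annals of Mathematics*, 46, 1945.

O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3, 2002.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

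S. de Rooij and T. van Erven. Learning the switching rate by discretising Bernoulli sources online. In *AISTATS*, 2009.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 1987.

L. Guth. The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture. *Acta Mathematica*, 205, 2010.

Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. In *COLT*, 2024.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41, 1994.

W. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Trans. Inf. Theory*, 59, 2013.

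C. Monteleoni and T. Jaakkola. Online learning of non-stationary sequences. In *NIPS*, 2003.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. In *STOC*, 2005.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43, 1978.

T. Rivlin. *Chebyshev Polynomials.* Wiley, second edition, 1990.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

I. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. In *Markov Processes and Related Topics*. IMS, 2008.

P. Volf and F. Willems. Switching between two universal source coding algorithms. In *Data Compression Conference*, 1998.

F. Willems, Y. Shtarkov, and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory*, 41, 1995.

## A Proofs

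**Window Lemma (Lemma 2)** By Lemma 1, the entries of $W$ are at most some $\Gamma=T^{O(1)}$ on the frame. Expand $W_{ij}=\sum e^G$ over state paths. Each $G$ is a sum of at most $m$ polynomials of degree $D$ and oscillation at most $1$.

Let $\sigma=1/(D^2\sqrt m)$, so that $\ln^3T/K\le\sigma\le1/4$. For $\theta\in Q^*$ and complex $z$ with $\|z\|_1\le\sigma$, Markov's inequality gives
$$|G(\theta+z)-G(\theta)-\nabla G(\theta)\cdot z|\le m\sum_{k\ge2}\frac{(D^2\sigma)^k}{k!}\le1.\tag5$$
Summing $W_{ij}$ over the $2d$ points at distance $\sigma$ from $\theta$ along the axes, we obtain
$$\sum e^{G(\theta)+\sigma\|\nabla G(\theta)\|_\infty}\le2de\Gamma.\tag6$$
For $x\ge0$ we have $x\le4\ln^2T+2\delta^2e^x$. Taking $x=\sigma\|\nabla G(\theta)\|_\infty$ yields
$$\sigma\|\nabla W_{ij}(\theta)\|_\infty\le4\ln^2T\cdot W_{ij}(\theta)+4de\Gamma\delta^2,$$
which implies (a).

By (5) and (6), $|W_{ij}(\theta+z)|=O(\Gamma)$ for complex $\|z\|_1\le\sigma$. All of $Q^*$ is within $\ell_1$-distance $\sigma/2$ of its centre. So the Taylor terms of order $k$ about the centre are $O(\Gamma2^{-k})$ on $Q^*$, which gives the first part of (b). By (a), $W_{ij}+\delta$ varies by a factor $1+o(1)$ on $Q^*$. Composing with a Taylor polynomial of the logarithm gives the second part. ☐

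**Lemma 6.** *Let $p_1,p_2,\ldots$ be finitely many polynomials of degree $\Delta$ and oscillation at most $2$ on $[-1,1]^d$. Some polynomial of degree $O(\Delta\ln^4T)$ approximates $\ln\sum_ke^{p_k}$ to within $\delta^2$, and its partial derivatives to within $\Delta^2\delta^2$.*

*Proof.* Up to a constant, the function is $\ln\sum_kc_ke^{p_k-p_k(0)}$ for a probability vector $c$. Replace $\exp$ on $[-2,2]$ and $\ln$ on $[e^{-3},e^3]$ by Taylor polynomials of degree $O(\ln^2T)$ about the midpoints. These converge geometrically, as do their derivatives. ☐

**Lemma 7.** *Let $C_t=u_tv_t+O(e_t)$ entrywise, where the columns $u_t$ and rows $v_t$ have bounded dimension and bounded entries. Suppose $v_{t-1}u_t$ is bounded below by a positive constant and $\sum_te_t$ is sufficiently small. Then every row $x=v_s+O(e_s)$ satisfies*
$$xC_{s+1}\cdots C_t=\Theta\Big(\prod_{s<\tau\le t}v_{\tau-1}u_\tau\Big)\,(v_t+O(e_t)).$$

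*Proof.* Use induction, with the step
$$(v_{\tau-1}+O(e_{\tau-1}))\,C_\tau=(v_{\tau-1}u_\tau)(1+O(e_{\tau-1}))(v_\tau+O(e_\tau)).$$
When $e_{\tau-1}$ is small, the last implied constant does not depend on the first, so the constants do not grow. The factors $1+O(e_{\tau-1})$ multiply to $\Theta(1)$. ☐

**Persistence Lemma (Lemma 3)** We may assume that the blocks $B_1,\ldots,B_m$ of $W$ share a label $r$. Let $E$ be the union of the cubes $Q^*$ for which $W$ is persistent on $Q$. Let $V$ be the set of polynomials of degree at most $D^2$ whose absolute value is at most $1$ on $E$ and at most $K^2$ on the frame.

Fix $\theta_0\in E$ and put $\|z\|_*=\max_{p\in V}|\partial_zp(\theta_0)|$. The coordinate functions lie in $V$, so $\|z\|_*\ge\|z\|_\infty$. Steps 1–4 prove that
$$|\partial_z\ln(W_{ij}+\delta)(\theta_0)|\le\Lambda\|z\|_*.\tag7$$
We write $\|B\|$ for the largest absolute row sum of $B$, and $B^{(r)}$ for its matrix of minors of order $r$. Recall that $(BB')^{(r)}=B^{(r)}B'^{(r)}$ and $\|B^{(r)}\|\le\|B\|^r$.

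*Step 1: stretches.* Define column vectors by $c_m=\mathbf 1$ and $c_{t-1}=\mathbf 1+B_t(\theta_0)c_t$. Their entries lie in $[1,T^{O(1)}]$. For all $\theta$, multiply $B_t(\theta)_{ij}$ by $c_t(j)/c_{t-1}(i)$. This changes the entries and minors of products by factors $T^{\pm O(1)}$, and leaves logarithmic derivatives unchanged. The matrices $B_t(\theta_0)$ are now substochastic. They define a Markov chain $Z_0,Z_1,\ldots$ that may be killed.

Let $\eta>0$ be a small constant. Starting from the first block, take the longest run of blocks whose product $P$ has $\|P^{(r)}(\theta_0)\|\ge1-\eta$. Call this possibly empty run a *stretch*, call the next block a *cut*, and continue in the same way. By submultiplicativity, every subinterval of a stretch satisfies the same inequality.

For a stretch together with its cut, the norm is below $1-\eta$ at $\theta_0$. By Lemma 2(a), the entries of this product change by $o(1)$ on a persistent cube $Q^*$ containing $\theta_0$. So the norm is below $1-\eta/2$ on all of $Q^*$. If there are $J$ cuts, persistence gives $\delta\le T^{O(1)}(1-\eta/2)^J$. Hence $J=O(\ln^2T)$. This argument applies at every point of $E$.

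*Step 2: jets.* Consider one stretch, with product $P$ at $\theta_0$. Determinants are bounded by permanents. So there are $r$ states from which independent copies of the chain all survive the stretch, and end in distinct states, with probability at least $1-\eta$.

Assign each final state to a copy that is most likely to end there. Any other copy ends there with probability at most $\sqrt\eta$. So copy $a$ ends in its own set with probability $1-O(\sqrt\eta)$. Let $h_a(t,i)$ be the probability of ending in that set from state $i$ at time $t$. Define
$$\bar h_a(t)=\max_ih_a(t,i),\qquad S_a(t)=\{i:h_a(t,i)>\tfrac12\},$$
and let $i_a(t)$ attain the maximum. The sets $S_1(t),\ldots,S_r(t)$ are disjoint. Each $\bar h_a$ is nondecreasing and at least $1-O(\sqrt\eta)\ge3/4$. Hence the numbers
$$e_t=T^{-2}+\sum_a\big(\bar h_a(t)-\bar h_a(t-1)\big)$$
sum to $O(\sqrt\eta)$ over the stretch. Write $\bar e_t$ for the sum of the $e_\tau$ in the stretch with $|\tau-t|\le2$. Constants in $O(e_t)$ and $O(\bar e_t)$ will depend only on $n$, so we can choose $\eta$ small compared with them.

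Let $q$ be row $i_a(t-1)$ of $B_t(\theta_0)$. Then
$$\sum_jq_j\big(\bar h_a(t)-h_a(t,j)\big)+\Big(1-\sum_jq_j\Big)\bar h_a(t)=\bar h_a(t)-\bar h_a(t-1)\le e_t.\tag8$$
All terms on the left are nonnegative, so $q$ has mass $1-O(e_t)$ on $S_a(t)$. At any other $\theta$ the entries change by at most a constant factor. There the row has mass $\Theta(1)$ on $S_a(t)$ and $O(e_t)$ elsewhere.

For every $\theta$, let $u_{a,t}$ be the sum of the columns of $B_t$ indexed by $S_a(t)$. Let $v_{a,t}$ be row $i_a(t-1)$ of $B_t$, restricted to $S_a(t)$ and normalised to sum to one. We claim that on the whole frame
$$B_t=\sum_au_{a,t}v_{a,t}+O(e_t).\tag9$$
The $r\times r$ matrix $Y_{ab}=u_{b,t}(i_a(t-1))$ has diagonal entries $\Theta(1)$ and other entries $O(e_t)$. Border it using row $i$ and column $j$ of $B_t$. The resulting determinant is a sum of $O(1)$ minors of order $r+1$, so it is negligible. Taking the Schur complement,
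$$(B_t)_{ij}=\sum_{a,b}u_{b,t}(i)\,(Y^{-1})_{ba}\,(B_t)_{i_a(t-1),j}+O(e_t),$$
and (9) follows.

At $\theta_0$, write $u=u_{a,t+1}(j)$. Then $h_a(t,j)\le u\,\bar h_a(t+1)+(1-u)/2$, and so
$$\bar h_a(t)-h_a(t,j)\ge(1-u)/4-e_{t+1}.$$
Substituting this in (8), and using $\sum_bu_{b,t+1}\le\mathbf 1$, we find that at $\theta_0$
$$v_{a,t}u_{a,t+1}=1-O(\bar e_t),\qquad v_{a,t}u_{b,t+1}=O(\bar e_t)\quad(b\ne a).\tag{10}$$
On the rest of the frame these quantities are therefore $\Theta(1)$ and $O(\bar e_t)$, respectively.

*Step 3: the growth of a jet.* Within the stretch, define functions of $\theta$ by
$$\lambda_{a,t}=\ln(v_{a,t-1}u_{a,t}),\qquad\ell_a(s,t)=\sum_{s<\tau\le t}\lambda_{a,\tau}.$$
Each $\lambda_{a,t}$ is $O(1)$ on the frame. We apply Lemma 7 twice.

First, deleting the columns outside $S_a(t)$ turns $B_t$ into $u_{a,t}v_{a,t}+O(e_t)$, and can only decrease products. Starting from row $i_a(s-1)$, we get $e^{\ell_a(s,t)}=O(\|B_s\cdots B_t\|)$. Hence on the whole frame
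$$\ell_a(s,t)\le O(\ln T).\tag{11}$$

Second, by (9), $B_t^{(r)}$ is within $O(e_t)$ of a matrix of rank one. Its column factor consists of the minors of $(u_{a,t})_a$, and its row factor of the minors of $(v_{a,t})_a$. By Cauchy–Binet and (10), the inner product of consecutive factors is
$$\det(v_{a,t-1}u_{b,t})_{a,b}=\exp\Big(\sum_a\lambda_{a,t}+O(\bar e_{t-1})\Big).$$
Each row of $B_s^{(r)}$ is a bounded combination of two rows to which Lemma 7 applies. So on the whole frame
$$\|(B_s\cdots B_t)^{(r)}\|=O\Big(\exp\sum_a\ell_a(s,t)\Big).\tag{12}$$

Now take any $\theta\in E$, and split the blocks $s,\ldots,t$ at the $O(\ln^2T)$ cuts that Step 1 gives *for $\theta$*. On each piece, the left-hand side of (12) is at least $T^{-O(1)}$ at $\theta$. Together with (11), this shows that every $\ell_a$ is $O(\ln T)$ in absolute value on that piece. Summing over the pieces gives $|\ell_a(s,t)|\le\Lambda$ on $E$.

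We also have $|\ell_a(s,t)|=O(m)$ on the frame. Each $\lambda_{a,t}$ is a difference of two functions of the form in Lemma 6. So $\ell_a(s,t)$ and its gradient are negligibly far from those of a polynomial in $\Lambda V$. We conclude that
$$|\partial_z\ell_a(s,t)(\theta_0)|\le\Lambda\|z\|_*.\tag{13}$$

*Step 4: the derivative of an entry.* From here until (7) is proved, everything is evaluated at $\theta_0$. Put $\xi_t(i,j)=\partial_z\ln(B_t)_{ij}$. By Markov's inequality, $|\xi_t|\le\zeta:=dD^2\|z\|_*$. We have
$$\partial_zW_{ij}=\mathbb E\Big[\mathbf 1\{Z_m=j\}\sum_t\xi_t(Z_{t-1},Z_t)\,\Big|\,Z_0=i\Big].\tag{14}$$

We split the transitions as in Nummelin [1978]. Within a stretch, obtain $u'_{a,t}$ from $u_{a,t}$ by setting entries below $1/2$ to zero. Let $v'_{a,t}=\max\{v_{a,t}-Ce_t,0\}$ entrywise. For a large constant $C$, (9) gives $B_t\ge\sum_au'_{a,t}v'_{a,t}$. Give a transition from $i$ to $j$ at step $t$ the *mark* $a$ with probability $u'_{a,t}(i)v'_{a,t}(j)/(B_t)_{ij}$, and otherwise leave it unmarked.

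Call $t$ *good* if steps $t-2,\ldots,t+1$ lie in one stretch and steps $t-1,t,t+1$ carry the same mark. Otherwise call it *bad*. Only $O(J+1)$ times fail the first condition.

Consider any other $t$, and condition on the history up to time $t-3$. By (9), the law of $Z_{t-2}$ is within $O(\bar e_t)$ of a subprobability mixture of the $v_{a,t-2}$. Since $1-u'\le2(1-u)$, the derivation of (10) shows that from $v_{a,t-2}$ the next three steps all get mark $a$, except with probability $O(\bar e_t)$. So the conditional probability that the chain survives step $t+1$ and $t$ is bad is $O(\bar e_t)$.

These probabilities sum to $O(\ln^2T)$ over the window. Within a residue class modulo $4$, the probability of at least $b$ such bad times is therefore at most $O(\ln^2T)^b/b!$. Hence, outside an event of probability $\delta^2$, a surviving path has $O(\ln^3T)$ bad times.

Now condition on $Z_0$, $Z_m$ and the whole sequence of marks. The weight of a marked step factorises. So if $t$ is good with mark $a$, then $Z_{t-1}$ and $Z_t$ are independent, with laws proportional to the entrywise products $v'_{a,t-1}u'_{a,t}$ and $v'_{a,t}u'_{a,t+1}$. These laws are within $O(\bar e_t)$ of $v_{a,t-1}$ and $v_{a,t}$. The conditional mean of $\xi_t$ is thus
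$$\sum_{i',j'}v_{a,t-1}(i')\,v_{a,t}(j')\,\xi_t(i',j')+O(\bar e_t\zeta).\tag{15}$$

The derivative $\partial_z\lambda_{a,t}$ has the same form. Indeed, $v_{a,t-1}u_{a,t}=1-O(\bar e_t)$, and $v_{a,t-1}\,\partial_zu_{a,t}$ is of the form (15) by (9) and (10). For the remaining term, the entries of $\partial_zv_{a,t-1}$ sum to zero and are bounded in absolute value by those of $2\zeta v_{a,t-1}$. Hence
$$|(\partial_zv_{a,t-1})u_{a,t}|\le2\zeta\,v_{a,t-1}(\mathbf 1-u_{a,t})=O(\bar e_t\zeta).$$

Consecutive good times have the same mark. So each run of good times contributes one term of the form (13), plus errors $O(\bar e_t\zeta)$. Each bad time contributes at most $\zeta$. Outside the exceptional event, the conditional mean of $\sum_t\xi_t$ is therefore at most $\Lambda\|z\|_*$ in absolute value. Inserting this in (14) and undoing the rescaling gives
$$|\partial_zW_{ij}|\le\big(\Lambda W_{ij}+T^{O(1)}\delta^2\big)\|z\|_*,$$
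which proves (7).

*Step 5: a finite set of polynomials.* The set $V$ does not depend on $\theta_0$. It is a symmetric convex body in a space of dimension at most $\Lambda$. Choose a basis in $V$ of maximal absolute determinant. By Cramer's rule, every element of $V$ has coordinates in $[-1,1]$. So $\|z\|_*$ is at most the sum of $|\partial_zp(\theta_0)|$ over the basis.

Let $W$ be persistent on $Q$, and take $\theta_0\in Q^*$ and $\theta\in Q$. The third derivatives of any $p\in V$ are at most $\Lambda K^2$. By Taylor's theorem,
$$|\partial_zp(\theta_0)|\le|\partial_zp(\theta)|+\frac2K\sum_l|\partial_z\partial_lp(\theta)|+\Lambda\|z\|_\infty .$$
Markov's inequality on $Q^*$ gives $|\partial_lp|\le KD^4$ there. So we may let $\mathcal C(W)$ consist of the basis polynomials $p$, the polynomials $\partial_lp/(KD^4)$ and the coordinate functions. ☐

**Counting Lemma (Lemma 4)** The argument is in the spirit of the multilinear volume estimates of Guth [2010]. For a polynomial $\chi$, put $g_\chi(\theta)=\nabla\chi(\theta)\,\mathbf 1\{|\chi(\theta)|\le1\}$.

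By (3), a window that is not persistent on $Q$ contributes at most $(\omega(W)/\Psi_k)K\|z\|_\infty$ to (4). By (3) and Lemma 3, a persistent window contributes at most
$$\frac{\omega(W)}{\Psi_k}\,\Lambda K\sum_{\chi\in\mathcal C(W)}|g_\chi(\theta)\cdot z|$$
for any $\theta\in Q$. We have $\sum_W\omega(W)\le\Psi_k$. So there is a finitely supported distribution $\mu$ on polynomials of degree at most $\Lambda$, *the same for all cubes*, such that
$$N_Q(z)\le\Lambda K\;\mathbb E_{\chi\sim\mu}|g_\chi(\theta)\cdot z|\qquad(\theta\in Q).$$

The right-hand side is the support function of a zonotope, whose polar is contained in $\{N_Q\le1\}$. By John's theorem, the volumes of a symmetric convex body and its polar have product $\Omega(1)$. The formula for the volume of a zonotope now gives
$$\frac1{\operatorname{vol}\{N_Q\le1\}}\le\Lambda K^d\;\mathbb E\,|\det(g_{\chi_1}(\theta),\ldots,g_{\chi_d}(\theta))|,$$
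where $\chi_1,\ldots,\chi_d$ are drawn independently from $\mu$.

Integrate over $\theta\in Q$ and sum over $Q$. By the area formula, the integral of the absolute determinant is at most the integral over $[-1,1]^d$ of the number of regular preimages under $(\chi_1,\ldots,\chi_d)$. By Bézout's theorem, that number is at most $\Lambda$. ☐

**Refinement Lemma (Lemma 5)** We use induction on the depth. On a root frame, the entries of $M_t+\delta$ are polynomials of degree $1$ whose logarithms have oscillation at most $1/2$. Taylor expansion of the logarithm shows that interpolation causes a negligible relative error. The total cost is at most $\Psi_0$.

Now consider a group on a child's frame. The size of a window bounds the oscillation of each $\ln(W_{ij}+\delta)$, and the sizes total at most $1/2$. Expand an entry of the product over state paths. By Lemma 2(b) and Lemma 6, its logarithm is within $O(T\delta^2)$ of a polynomial of degree $O(\ln^8T)\le D$. It also has oscillation at most $1/2$.

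This gives properties 1 and 2 of Definition 3, and Cauchy–Binet gives property 3. The same argument applies to an unfinished group. Expanding the exponential shows that its entries are negligibly far from polynomials of degree $O(\ln^{10}T)$.

Each completed group has size at least $1/4$ and takes the smallest cost among its windows. So the total cost sent to a child is at most
$$4\sum_Wc(W,Q)\sum_lN_{W,Q}(z_l)\le4\Psi_{k+1}\sum_lN_Q(z_l)\le\Psi_{k+1}.$$

It remains to count the children. Since $N_Q(z)\le2K^4\|z\|_\infty$, the convex hull of the admissible lattice vectors contains $\{N_Q\le1/(16d)\}$. By maximality and Cramer's rule, this hull lies in $\sum_l[-1,1]z_l$. Hence $|\det(z_1,\ldots,z_d)|=\Omega(\operatorname{vol}\{N_Q\le1\})$. The tiles lie in $Q^*$, so one tiling has $O(\operatorname{vol}Q/\operatorname{vol}\{N_Q\le1\})$ children.

Let $\mathcal B$ be the unit ball of $N_Q$ when a tiling is chosen, and $\mathcal B'\subseteq\mathcal B$ the unit ball when it is discarded. Some $8dz_l\in\mathcal B$ then has norm above $2$. So there is a linear function $\varphi$ that is at most $1$ on $\mathcal B'$ and whose maximum on $\mathcal B$, attained at $x$ say, exceeds $2$. The set $\frac78x+\frac18\mathcal B$ lies in $\mathcal B\setminus\mathcal B'$.

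The volume thus shrinks by a factor $1-8^{-d}$ between tilings, and each cube is tiled $O(\ln K)$ times. Lemma 4, applied to the final norms, completes the proof. ☐

**Simulating a Machine** Both lower bounds use the coin HMM with states $(s,s',y)\in\mathbb Z_{15}^2\times\{0,1\}^d$. It moves from $(s,s',y)$ to $(s',s'',y')$, where $s''$ is uniform and $y'$ holds the new coins.

A *machine* has a hidden register in $\mathbb Z_{15}$. In each round it reads the register and the coins, and randomly draws an output bit and a new register value. Its rule may depend on the round and on past outputs. In the first round it only initialises the register.

To simulate a machine, use outcomes $x_t=(o_t,c_t)\in\{0,1\}\times\mathbb Z_{15}$, with $c_0=0$. Expert $(s,s',y)$ assigns to $(o,c)$ the probability that the machine, with register $s+c_{t-1}$ and coins $y$, outputs $o$ and moves to register $s'+c$. Summing over hidden paths shows that under $\mathbb F_\theta$ the $o_t$ are distributed as the machine's outputs, while the $c_t$ are independent and uniform.

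We view the register as a five-valued *accumulator* and a three-valued *flag*. By the theorem of Barrington [1989], an output bit of a depth-$h$ circuit can be computed in the accumulator by $2^{O(h)}$ instructions. Each instruction reads one input bit and applies one of two permutations.

Given a $\kappa$-bit input, put $g=2^{\lceil\kappa/d\rceil}$. Pad the input, split it into numbers $j_1,\ldots,j_d\in\{1,\ldots,g\}$, and encode it as $\theta_l=j_l/g$.

**Optimality of the Exponent (Theorem 2)** We turn a learner into a cryptographic attack, following the general approach of Kearns and Valiant [1994]. Let $\ell=\kappa^{b+1}$. The machine computes and outputs the $\ell$ bits of $G_\kappa$ in turn, using $S=2^{o(\kappa)}$ instructions in all.

An instruction that needs a bit of $j_l$ occupies $I=\kappa S^2\lceil\sqrt L\rceil$ segments of $L=\kappa g^2$ rounds each. Using its flag, the machine secretly chooses one segment uniformly: if it has not yet chosen, it takes segment $i$ with probability $1/(I-i+1)$.

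In the chosen segment it outputs coin $l$. It then rounds the observed frequency to the nearest $j/g$ and executes the instruction as if $j_l=j$. Every other segment is a decoy, drawn from the one-dimensional Jeffreys mixture. Both operations need only past outputs. By Hoeffding's inequality, some rounding is wrong with probability at most $2Se^{-\kappa/2}=o(1)$. The number of rounds is
$$T=1+SIL+\ell=2^{(3/d+o(1))\kappa}.$$

Let $\mathbb D$ be the law of $x^T$ in which all segments are decoys and the $\ell$ result bits are uniform. Let $\mathbb D_v$ be $\mathbb D$ conditioned on the result bits being $v$.

For one instruction, the likelihood ratio of the true segments to the decoys is an average of $I$ independent variables with mean $1$. By (1) for a single coin, they are at most $2\sqrt L$. So the ratio has variance at most $2/(\kappa S^2)$. Summing total variation distances over the instructions, $\mathbb F_\theta$ is within $o(1)$ of $\mathbb D_v$, where $v$ is the generator's output on the seed encoded by $\theta$.

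Given a string $v$, the distinguisher samples $x^T\sim\mathbb D_v$ and runs the learner on it. Neither the sampling nor the experts' predictions require the seed. It accepts if $\mathbb P(x^T)\ge10\,\mathbb D(x^T)$. This takes time $T^{a+o(1)}$.

If $v$ is uniform, then $x^T\sim\mathbb D$, so the acceptance probability is at most $1/10$. If $v$ comes from the generator, then with probability $1-o(1)$
$$\mathbb F_\theta(x^T)\ge\tfrac12\mathbb D_v(x^T)=2^{\ell-1}\mathbb D(x^T).$$
The regret is $O(\kappa^b)=o(\ell)$, so in this event the distinguisher accepts. ☐

**Bayes is Slower (Theorem 3)** By conditioning on all outputs being $1$, we can give the machine's transitions arbitrary nonnegative weights, up to a common factor per round. Take a CNF formula in $\kappa$ variables. Evaluate it by a program of $S=\kappa^{O(1)}$ instructions that reads every $j_l$ at least once. Let $L=2g^2\kappa(S+2\kappa)$.

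An instruction that reads $j_l$ takes $L$ rounds. It allows only paths on which coin $l$ shows $jL/g$ heads followed by tails, for some $j\in\{1,\ldots,g\}$. At the changeover, recorded in the flag, it executes the instruction as if $j_l=j$.

The $t$-th head gets weight $\exp\big(L\,\mathrm H(t/L)-L\,\mathrm H((t-1)/L)\big)$, where $\mathrm H$ is the binary entropy. Rounding these weights to relative accuracy $T^{-2}$ does not affect the argument. Including the coin probabilities, the choice $j$ has total weight $\exp(-L\,\mathrm{KL}(j/g\,\|\,\theta_l))$.

Call a sequence of choices *consistent* if it uses a single $j$ for each coordinate $l$. There are $g^d$ of these, one for each padded assignment. Each has weight at most $1$, with equality at the corresponding $\theta$. By (1), its weight averaged over the prior is at least $(2\sqrt T)^{-d}=e^{-O(\kappa)}$.

An inconsistent sequence contains a choice with $|j/g-\theta_l|\ge1/(2g)$. By Pinsker's inequality, all such sequences together weigh at most $g^Se^{-L/(2g^2)}\le e^{-2\kappa^2}$, for every $\theta$.

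After the program, multiply the weight of rejecting paths by $e^{-\kappa^2}$. In the final round, output the verdict.

- If the formula is satisfiable, acceptance has weight at least $e^{-O(\kappa)}$, and rejection at most $e^{-\kappa^2}(g^d+1)$.
- If it is not, acceptance has weight at most $e^{-2\kappa^2}$, and rejection at least $e^{-\kappa^2-O(\kappa)}$.

The Bayesian probability of acceptance is $1-o(1)$ in the first case and $o(1)$ in the second. Since $T=SL+O(1)=2^{(2/d+o(1))\kappa}$, an algorithm with $a<d/2$ contradicts SETH. ☐
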